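# Limits of Learning Bayesian Network Structures with Local Scores: Consistency Forces Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask for which distributions a Bayesian network structure can be learned consistently by maximizing a sum of local scores, one for each variable and its parents. No form is assumed for the local scores. We prove that, with seven or more variables, consistency on finite alphabets forces the score of a single parent to converge, after an affine normalization, to Shannon's mutual information on every positive table of full rank. We deduce that no sum of local scores is consistent for all faithful distributions. This is so even for integer-valued variables and for smooth densities, where conditional independence tests are strongly consistent. We also locate the border. One explicit score is strongly consistent on these classes whenever the information density has a finite first moment, and no moment condition of lower order suffices for any score.

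**Keywords:** Bayesian network; decomposable score; consistency; mutual information; conditional independence; discrete and continuous variables

---

## 1. Introduction

This paper concerns the reach of score-based methods for learning a Bayesian network (BN) structure.

Suppose that we have $n$ examples $x^n,y^n,z^n$ of three variables and must choose between the factorizations

$$P(Z)P(X|Z)P(Y|Z)\qquad\text{and}\qquad P(Z)P(X|Z)P(Y|X).$$

A score-based method computes two numbers $s(y^n|z^n)$ and $s(y^n|x^n)$ and takes the parent with the larger one. Any measure of dependence that strictly decreases under noise would serve here. With $N$ variables, the method computes a local score for each variable and each candidate parent set, and then seeks the directed acyclic graph (DAG) with the largest total. Such a score is called *decomposable*. The standard Bayesian and minimum description length scores are decomposable [1,2], and the main search algorithms rely on this property [3,4].

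Suzuki [5] built local scores from universal measures for real-valued and integer-valued variables. He stated that they give strongly consistent decisions with no assumption on the distribution, and contrasted this with methods based on conditional independence (CI) tests. Aragam [6] later proved consistency of a Bayesian greedy search for positive Lipschitz densities on a cube. In the other direction, following [7,8], Sutherland [9] proved that no CI test is consistent for all densities, so continuous variables require some regularity.

That obstruction applies to every method alike, and it disappears for discrete variables and for suitably smooth densities. It leaves open whether local scores succeed wherever CI tests do. In classical settings the two approaches can be made to select the same network [10]. We show that in general they have different power.

Our first result is a uniqueness theorem. For $N\ge7$, a decomposable score that is consistent on finite alphabets must measure the value of a parent by mutual information. Information measures have many axiomatic characterizations [11], and the logarithmic loss has been singled out by a data processing axiom [12]. Here we assume no continuity, no convergence of the score and no equality of scores on equivalent DAGs. The required functional equation is derived from consistency itself.

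Our second result identifies the border between consistency and inconsistency. Define the information density of a distribution with density $p$ by

$$\iota(x):=\log\frac{p(x^{(1)},\dots,x^{(N)})}{p(x^{(1)})\cdots p(x^{(N)})},\qquad \iota^+:=\max\{\iota,0\}.$$

For discrete variables and Hölder densities, CI tests always recover the structure of a faithful distribution. A decomposable score can do so under the condition $E[\iota^+]<\infty$. None can do so under $E[\psi(\iota^+)]<\infty$ when $\psi(t)=o(t)$, for instance $\psi(t)=t/\log\log(t+3)$. In particular, no choice of measures makes the procedure of [5] consistent for all distributions, even of integer-valued variables.

Section 2 gives the definitions and a lemma on faithful distributions. Sections 3.1, 3.2 and 3.3 contain the uniqueness theorem, the impossibility theorem and the matching score. Section 4 concludes, and the Appendix proves the uniqueness theorem.

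## 2. Preliminaries

### 2.1. Local Scores and Their Consistency

Each of $X^{(1)},\dots,X^{(N)}$ is either integer-valued or real-valued. Densities refer to the corresponding product of counting and Lebesgue measures. The examples are independent, and the $n$ values of $X^{(i)}$ form *column* $i$.

A *decomposable score* assigns to a DAG $G$ with parent sets $\pi(i)$ the value

$$S^n(G)=\ell^n(G)+\sum_{i=1}^N s^n_{i,\pi(i)}. \tag{1}$$

Here $s^n_{i,\pi}$ is an arbitrary real measurable function of the columns in $\pi\cup\{i\}$, and $\ell^n(G)$ does not depend on the examples. In [5], $\ell^n(G)$ is the logarithm of the prior probability and $s^n_{i,\pi}=\log(g^n_{\pi\cup\{i\}}/g^n_\pi)$. We let all terms depend on a common random seed that is independent of the examples. The seed is suppressed in the notation, and all conditional probabilities and medians are also conditional on it.

A distribution $P$ is *faithful* to $G$ if its CI relations are exactly the d-separations of $G$. A score is *consistent* at such a $P$ if, with probability tending to one, every maximizer of $S^n$ is Markov equivalent to $G$. It is *strongly consistent* if this holds almost surely for all large $n$.

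Let $\mathcal P$ be the class of distributions whose joint and marginal densities are Hölder continuous in the real coordinates on each unit cube of the integer grid. The exponent and the constant are common to all cubes but may depend on the distribution. If all variables are integer-valued, $\mathcal P$ contains every distribution.

An edge $j\to i$ is *covered* if $\pi(i)=\pi(j)\cup\{j\}$. We use two known results.

**Proposition 1** ([13,3]). *(a) Two DAGs are Markov equivalent if and only if reversals of covered edges turn one into the other. In particular, a DAG without covered edges is alone in its class.*

*(b) If $P$ is faithful to $G$ and factorizes according to $H$, then a sequence of DAGs leads from $G$ to $H$ by covered reversals and edge additions.*

**Proposition 2** ([14]). *Conditional independence is preserved under limits in total variation.*

### 2.2. Faithful Distributions with Prescribed Marginals

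We need the following variant of Meek's theorem [15] that faithful distributions are generic.

**Lemma 1.** *Let $P$ factorize according to $G$ on finite alphabets of size at least two, with positive one-dimensional marginals $\mu_v$. Then $P$ is a limit of positive distributions that are faithful to $G$ and have the same marginals $\mu_v$.*

**Proof.** Choose two-valued functions $f_v$ with mean zero and variance one under $\mu_v$. For small parameters $\theta_{wv}$, the kernels

$$k^1_v(x_v|x_{\pi(v)})=\mu_v(x_v)\Big\{1+f_v(x_v)\sum_{w\in\pi(v)}\theta_{wv}f_w(x_w)\Big\}$$

are positive and have marginals $\mu_v$.

Suppose that $a$ and $b$ are d-connected given $Z$. Then $G$ has a singly connected subgraph consisting of a d-connecting path and, for each collider on it, a directed path that meets $Z$ only at its end [15]. Make $\theta$ nonzero exactly on these edges, condition on $Z$, and sum out the colliders and their descendants. A collider $c$ with parents $w,w'$ leaves a factor $1+\gamma(\theta_{wc}f_w+\theta_{w'c}f_{w'})$ with $\gamma\ne0$. Every other edge of the path gives a factor $1+\theta_{wv}f_wf_v$. All these are nonsingular $2\times2$ matrices in the values of the $f$'s. Hence the conditional table of $(f_a,f_b)$ is nonsingular, and $a,b$ are dependent given $Z$.

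Each CI relation is a system of polynomial equations. Therefore some small $\theta$ gives a faithful distribution, and we fix it.

Now let $k_v$ be kernels for $P$. Following a topological order, replace $k_v$ by $(1-\eta_v)k_v+\mu_v-(1-\eta_v)\tilde\mu_v$, where $\tilde\mu_v$ is the marginal that $k_v$ produces from the modified parents. This restores the marginal $\mu_v$. The new kernel is positive if the earlier $\eta$'s are small enough relative to $\eta_v>0$. We may thus assume that $P$ is positive.

Finally, use the kernels $(1-t)k_v+tk_v^1$, each corrected in turn by adding $\mu_v$ minus the marginal it produces. The resulting table is polynomial in $t$. It equals $P$ at $t=0$ and is faithful at $t=1$. So it is positive and faithful for all small $t>0$. □

## 3. Contributions

### 3.1. Consistency Forces Mutual Information

In this subsection all variables take values in $\mathbb N=\{1,2,\dots\}$.

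**Theorem 1.** *Let $N\ge7$, and suppose that a decomposable score is consistent at every faithful distribution with finite support. Fix $i\ne j$ and a positive distribution $\mu$ on a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. Then there are functions $a_n(y^n)$ and $b_n(y^n)>0$ such that*

$$\frac{s^n_{i,\{j\}}(y^n|x^n)-a_n(y^n)}{b_n(y^n)}\longrightarrow I(X;Y) \tag{2}$$

*in probability, for every finite-valued pair $(X,Y)$ with $Y\sim\mu$ whose probability table is positive and has rank $|\mathcal Y|$.*

For example, a score built from the quadratic loss is inconsistent on finite alphabets, whatever penalty of order $o(n)$ is added.

The proof has three parts. First, consistency makes a parent score higher than any noisy copy of it. Second, a comparison of two DAGs on seven vertices shows that the gain in predicting $Y$ from $Y'$ must match the gain in predicting $Y'$ from $Y$, given any third variable. Third, these two properties determine the limit. The details are in the Appendix.

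### 3.2. No Decomposable Score Is Consistent for All Distributions

By Theorem 1, a consistent score lets a rare event that carries much information outweigh the rest of the distribution. We hide such information in values of a parent that never repeat in the sample. The hiding device is akin to that of Shah and Peters [7], and the use of Baire's theorem follows [16,8,9].

**Theorem 2.** *Let $N\ge7$, and let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\psi(t)/t\to0$. Every decomposable score is inconsistent at some faithful $P\in\mathcal P$ with $E[\psi(\iota^+)]<\infty$. The density of $P$ can be taken to have bounded derivatives of every order in the real coordinates.*

**Proof.** It suffices to treat $\mathbb N$-valued variables. Indeed, an $\mathbb N$-valued variable can be made real-valued by adding independent noise with a fixed smooth density compactly supported in $(0,1)$. This preserves $\iota$ and all CI relations, and the noise can be regarded as part of the seed.

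We may assume that the score is consistent at faithful distributions with finite support, since otherwise we are done. Replacing $\psi$ by its least concave majorant, we may also assume that $\psi$ is concave, and hence subadditive.

*Step 1: two models.* Call the first five variables $R,R',Z,Y,X$, in this order. Let $R,R'$ be binary, and keep the other $N-5$ variables constant. Consider

$$G_1:\ 1\to3\leftarrow2,\ \ 3\to5,\ \ 3\to4;\qquad G_2:\ 1\to3\leftarrow2,\ \ 3\to5,\ \ 5\to4. \tag{3}$$

Neither DAG has a covered edge. We have $S^n(G_1)-S^n(G_2)=u^3-u^5$, where

$$u^3:=s^n_{4,\{3\}}+\ell^n(G_1),\qquad u^5:=s^n_{4,\{5\}}+\ell^n(G_2). \tag{4}$$

Use the $\ell^1$ norm with weight $1+\psi(\log x)+\psi(\log y)$. Let $\mathcal M_j$ be the set of distributions of finite norm that factorize according to $G_j$. It is a complete metric space.

Every member of $\mathcal M_j$ has $E[\psi(\iota^+)]<\infty$. To see this, note that the joint probability is at most $p(z)$, so

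$$\iota\le-\log\{p(r)p(r')p(x)p(y)\}.$$

Moreover, $-\log p(X)\le2\log X+\log^+\{1/(X^2p(X))\}$ and $E[1/(X^2p(X))]\le\sum_x x^{-2}$. The same holds for $Y$, and subadditivity gives the claim.

Finitely supported distributions are dense in $\mathcal M_j$: for $Z,X,Y$ in turn, let the kernel output one fixed value of positive probability in place of any large value. The faithful distributions form an open set. By Lemma 1, applied after a perturbation that makes the five variables nonconstant, this set is dense.

*Step 2: neighborhoods with small error.* Let $e_1(P,n)$ and $e_2(P,n)$ be the probabilities of $u^3\le u^5$ and of $u^5\le u^3$, respectively. Both are continuous in $P$. Fix $0<\delta<1/2$. Suppose, for a contradiction, that $\limsup_n e_j(P,n)<\delta$ at every $P\in\mathcal M_j$ faithful to $G_j$, for $j=1,2$.

The closed sets $\{P\in\mathcal M_j:e_j(P,n)\le\delta\text{ for all }n\ge n_0\}$, $n_0\in\mathbb N$, then cover the faithful distributions. By Baire's theorem, the union $O_j$ of their interiors is dense in $\mathcal M_j$.

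We claim that there are finitely supported $P_1\in O_1$ and $P_2\in O_2$ with the same marginal for $(Z,Y)$. Take a finitely supported $P\in O_1$, with marginal $\nu$ for $(Z,Y)$. Setting $X=Z$ gives a member of $\mathcal M_2$. Approximate it by a finitely supported $P_2\in O_2$, with marginal $\tilde\nu$.

To obtain $P_1$, start from $(R,R',Z)$ under $P$. Pass $Z$ through a maximal coupling so that it has distribution $\tilde\nu_Z$. Then draw $Y$ from $\tilde\nu(y|z)$ and $X$ from $P(x|z)$, taking $X=1$ where the latter is undefined. As $\tilde\nu\to\nu$, we have $P_1\to P$ in total variation, and the mean weights converge. By Scheffé's lemma $P_1\to P$ in norm, so eventually $P_1\in O_1$.

*Step 3: a rare event.* Let $M$ bound all values under $P_1$ and $P_2$. For a large integer $k$, put $\varepsilon=2\log(M+1)/\log k$, and let $\eta>0$ be small. Let $D$ be a set of $kL$ integers above $M+k$. Let $f:D\to\{1,\dots,k\}$ take each value $L$ times.

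Define $Q_j$ by drawing $(R,R',Z)$ from $P_j$ and then independently choosing one of three cases.

1. With probability $1-\varepsilon-\eta$, keep $Z$ and draw $X,Y$ as in $P_j$.
2. With probability $\eta$, redraw $Z$ uniformly from $\{M+1,\dots,M+k\}$, and set $X=Z$ and $Y=Z-M$.
3. With probability $\varepsilon$, redraw $Z$ uniformly from $D$. For $j=1$, set $Y=f(Z)$ and $X=M+k+Y$. For $j=2$, set $X=M+k+1$ and draw $Y$ uniformly from $\{1,\dots,k\}$.

Finally, with probability $\eta$, replace $Y$ by an independent uniform draw from $\{1,\dots,k\}$.

Each of $Z$ and $X$ reveals the case, so $Q_j\in\mathcal M_j$. The distance from $Q_j$ to $P_j$ is $O((\varepsilon+\eta)\{1+\psi(\log3k)\})$, uniformly in $L$ and $f$. Because $\psi(t)=o(t)$, we can fix $k$ and $n_0$ such that, for all small $\eta$,

$$e_j(Q_j,n)\le\delta\qquad\text{for all }n\ge n_0\text{ and all }L,f. \tag{5}$$

The two tables of $(X,Y)$ do not depend on $L$ or $f$. They are positive, have rank $k$, and have the same marginal for $Y$. Let $I_1$ and $I_2$ be their mutual informations. At $\eta=0$ we would have

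$$I_1\ge\varepsilon\log k=2\log(M+1),\qquad I_2\le\log(M+1).$$

So we can fix a small $\eta>0$ and a number $I^*$ with $I_1>I^*>I_2$.

*Step 4: the contradiction.* Apply Theorem 1 to $s^n_{4,\{5\}}$ and put $t_n:=\ell^n(G_2)+a_n(y^n)+b_n(y^n)I^*$. With probability tending to one, $u^5>t_n$ under $Q_1$ and $u^5<t_n$ under $Q_2$. The convergence is uniform in $L$ and $f$. By (5), the event $B=\{u^3>t_n\}$ satisfies

$$Q_1^n(B)\ge1-\delta-o(1),\qquad Q_2^n(B)\le\delta+o(1). \tag{6}$$

Fix $n$ so large that the first bound exceeds the second.

The event $B$ depends on the examples only through $(z^n,y^n)$. Choose $f$ uniformly at random and let $L\to\infty$. The observed values of $Z$ in $D$ are distinct with probability tending to one. Their images under $f$ are then draws without replacement from an urn with $L$ balls of each of $k$ colors. Hence the distribution of $(z^n,y^n)$ under $Q_1$, averaged over $f$, is within $o(1)$ in total variation of its distribution under $Q_2$. This contradicts (6). □

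The proof gives more for a score that is consistent on finite alphabets. For each $\delta<1/2$, there is a faithful distribution at which the upper limit of its error probability is at least $\delta$. The error occurs between two DAGs with the same number of edges, and the distribution does not even factorize according to the wrong one.

### 3.3. The Border between Consistency and Inconsistency

We now construct tests that work on all of $\mathcal P$, and a score that works when $E[\iota^+]<\infty$.

Put $k=\lceil\log(n+1)\rceil$ and $m=\lceil n^{1/(4N)}\rceil$. Inside $[-k,k)$, keep the integer-valued variables as they are, and quantize the real-valued ones into intervals of length $1/m$. Replace every value outside $[-k,k)$ by an overflow symbol.

For a table $Q$ of $(X,Y,Z)$, write $Q^\perp:=Q(z)Q(x|z)Q(y|z)$. Let $\hat Q$ be the empirical table of the quantized variables. For single variables $X,Y$ and a set $Z$ of variables, accept $X\perp\!\!\!\perp Y|Z$ if

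$$\|\hat Q-\hat Q^\perp\|_{TV}\le\hat\varepsilon+1/k, \tag{7}$$

where $\hat\varepsilon$ is the fraction of examples with an overflow in $Z$. Consistent tests for discrete or smooth conditioning variables are known [8,9]. We use (7) to keep the argument self-contained.

Call a set $B$ of vertices *separated* if (7) accepts, for some two members of $B$, that they are independent given the rest of $B$. Let $\hat I$ denote the empirical mutual information of the quantized variables. Define $\ell^n:=0$ and

$$s^n_{i,\pi}:=\hat I(X^{(i)};X^{(\pi)})-\#\{B:\ i\in B\subseteq\pi\cup\{i\},\ B\text{ is separated}\}. \tag{8}$$

The sets examined in (8) are those recorded by the characteristic imset [17]. For fixed $N$, each local score takes $O(n)$ operations.

**Theorem 3.** *Let $P\in\mathcal P$. Almost surely, every decision (7) is correct for all large $n$. If $P$ is faithful to a DAG and $E[\iota^+]<\infty$, then the score (8) is strongly consistent at $P$.*

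**Proof.** The quantized joint table has $O(n^{1/3})$ cells. By the Cauchy–Schwarz and bounded differences inequalities, its empirical version is almost surely within $O(n^{-1/3})$ of it in total variation. The map $Q\mapsto Q^\perp$ is $3$-Lipschitz. It therefore suffices to examine the true quantized table $Q$.

Suppose that $X\perp\!\!\!\perp Y|Z$, and mark quantized variables by tildes. Then

$$\|Q-Q^\perp\|_{TV}\le E\,\|P(\tilde X\in\cdot\,|Z)-P(\tilde X\in\cdot\,|\tilde Z)\|_{TV}. \tag{9}$$

Let $c$ and $d$ be cells of $Z$ and $X$ without overflow. Let $g$ be the density of $Z$, put $g_d(z)=\int_d p(x,z)\,dx$, and let bars denote averages over $c$. On $c$,

$$|g_d-P(d|c)g|\le|g_d-\bar g_d|+P(d|c)\,|g-\bar g|.$$

Summing over $d$ and integrating over all such $c$ gives $O(k^Nm^{-\alpha})=o(1/k)$, where $\alpha$ is the Hölder exponent. The discrepancy at the overflow symbol of $X$ is at most the sum of the others. So (9) is at most the overflow probability of $Z$ plus $o(1/k)$, and (7) eventually holds.

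Suppose instead that the CI relation fails. Spread $Q$ and $Q^\perp$ uniformly over their cells, treating overflow as an extra point. The first distribution converges in total variation to that of $(X,Y,Z)$. The second satisfies the CI relation. By Proposition 2, their distance has a positive lower limit. The threshold in (7) tends to zero, so (7) eventually fails.

For the score, the bound on the empirical table gives $\hat I-I(\tilde X^{(i)};\tilde X^{(\pi)})\to0$. The quantized information converges to $I(X^{(i)};X^{(\pi)})$, by the data processing inequality and lower semicontinuity. By the chain rule, every DAG $H$ satisfies

$$\sum_iI(X^{(i)};X^{(\pi_H(i))})\le E[\iota]<\infty,$$

with equality exactly when $P$ factorizes according to $H$.

Let $P$ be faithful to $G$, and let $i\in B\subseteq\pi_G(i)\cup\{i\}$. Two members of $B$ are either adjacent or have the common child $i$ in the rest of $B$. So $B$ is eventually not separated, and $S^n(G)\to E[\iota]$.

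Let $H$ be a DAG not equivalent to $G$. If $P$ does not factorize according to $H$, then $\lim S^n(H)<E[\iota]$. Otherwise, consider the last edge addition $j\to i$ in Proposition 1(b). Just before it, $X^{(i)}\perp\!\!\!\perp X^{(j)}|X^{(\pi(i))}$. Hence $B=\pi(i)\cup\{i,j\}$ is eventually separated. Just after it, $B$ has a member of which all its other members are parents. Covered reversals preserve this property, so it holds in $H$. Thus $\lim S^n(H)\le E[\iota]-1$. □

Theorems 2 and 3 together give the border.

**Corollary 1.** *Let $N\ge7$, and let $\psi\ge0$ be nondecreasing with $\psi(t)/t\to\lambda\in[0,\infty]$. A decomposable score that is consistent at every faithful $P\in\mathcal P$ with $E[\psi(\iota^+)]<\infty$ exists if and only if $\lambda>0$. In either case, CI tests recover the Markov equivalence class almost surely for all large $n$.*

## 4. Concluding Remarks

Decomposability is usually adopted for computational reasons. We have shown that it also has statistical consequences. It forces a consistent score to use mutual information, and it therefore fails on classes where that information may be infinite. On discrete variables and on smooth densities, maximizing local scores is strictly weaker than testing conditional independence.

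The results have three limitations. We do not know whether seven is the least possible number of variables. Theorem 1 treats single parents and positive tables of full rank. The score (8) is not a marginal likelihood, and we do not know whether a decomposable marginal likelihood can reach the same border.

## Appendix: Proof of Theorem 1

For sequences of random variables, write $f\succ g$ if the probability of $f_n>g_n$ tends to one. By renaming the vertices, assume that $(i,j)=(4,3)$. Vertices not mentioned in a DAG are isolated, and their variables are constant.

### A.1. Three Auxiliary Lemmas

The first lemma is a qualitative form of reverse hypercontractivity [18]. Its proof follows the information-theoretic approach of [19].

**Lemma 2.** *Let $(Y,A,B)$ have a positive distribution on finite alphabets, and suppose that $f(Y^n,A^n)\succ g(Y^n,B^n)$. This remains true if $A^n$ and $B^n$ are made conditionally independent given $Y^n$. It also remains true if $f$, $g$ or both are replaced by their conditional medians given $Y^n$.*

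**Proof.** Condition on $Y^n$. The pairs $(A_t,B_t)$ are then independent, with distributions from a finite list of positive tables. There is a constant $C$ such that, for each table $P$ in the list, any two distributions $\alpha,\beta$ have a coupling $\gamma$ with

$$D(\gamma\|P)\le C\{D(\alpha\|P_A)+D(\beta\|P_B)\}. \tag{10}$$

Indeed, if $\alpha,\beta$ are near the marginals, take $\gamma=P+(\alpha-P_A)\otimes P_B+P_A\otimes(\beta-P_B)$. Bound its divergence by the $\chi^2$ distance, and apply Pinsker's inequality. Otherwise take $\gamma=\alpha\otimes\beta$. Its divergence is at most $-\log\min P$, while the sum in braces is bounded away from zero.

Coupling one example at a time and using the chain rule extends (10) to sequences, with the same $C$. Apply it to $A^n$ and $B^n$ conditioned on events $E$ and $F$ of probability at least $a$. The coupling is supported on $E\times F$, so $E\times F$ has probability at least $a^{2C}$.

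Now let $2a>0$ be the probability of $f\le g$ under independence. Let $\theta$ be the least number with $\Pr(f\le\theta)\ge a$. Then $\Pr(g\ge\theta)\ge a$. So $f\le g$ has probability at least $a^{2C}$ under the original distribution, and $a\to0$ in probability. Under conditional independence, replacing either side by its median at most doubles the probability of $f\le g$. □

**Lemma 3.** *Let $(Y,A,A')$ have a positive distribution on finite alphabets, with $Y\perp\!\!\!\perp A'|A$ and with $Y,A'$ dependent. Let $D$ be $A$ or $A'$. There are binary $R,R'$ such that the five variables are faithful to the DAG consisting of $R\to D\leftarrow R'$ and the path $Y-A-A'$ directed away from $D$.*

**Proof.** By positivity and the intersection property, the three variables satisfy no further CI relation. For $r,r'=\pm1$, put

$$P(r,r'|Y,A,A')=\tfrac14\{1+\theta f(D)(r+r')\},\qquad E[f(D)]=0.$$

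Then $R$ and $R'$ are independent, and the distribution factorizes as required.

Let $b$ be one of the three variables, possibly $D$. Let $Z$ be a subset of the others such that $D\notin Z$ and $b$ depends on $D$ given $Z$. Choose $f$ outside finitely many proper subspaces, so that $E[f|b,Z]\ne E[f|Z]$ in all these cases. Then $R$ depends on $b$ given $Z$, with or without $R'$, and symmetrically for $R'$.

For every nonempty subset $Z$ of the three variables, $E[f|Z]$ is not identically zero. So $R$ and $R'$ are dependent given $Z$. Finally, for small $\theta\ne0$, the dependences among the three variables survive conditioning on $R$, $R'$ or both. □

A *channel* is a positive stochastic matrix $W$ from $\mathcal Y$ to a finite set, whose elements we code in $\mathbb N$. It is *regular* if its rank is $|\mathcal Y|$. Let $I(W)$ be its mutual information under the input distribution $\mu$.

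Following Blackwell [20], write $W\ge W'$ if $W'=WK$ for a stochastic matrix $K$. Two channels are *equivalent* if this holds in both directions. Write $W\gg W'$ if $W$ is regular and $K$ can be chosen positive.

The channel $W\times W'$ produces both outputs independently. The channel $(1-t)W\oplus tW'$ uses $W'$ with probability $t$, uses $W$ otherwise, and reveals its choice. For $0<\theta\le1$, the channel $T_\theta$ replaces the input by a fresh draw from $\mu$ with probability $\theta$, and otherwise keeps it. Note that $T_\theta\gg T_{\theta'}$ for $\theta<\theta'$.

**Lemma 4.**

*(a) For fixed output sets, the relation $W\gg W'$ is open in the matrix entries. Also, $W_1\ge W\gg W'\ge W_2$ implies $W_1\gg W_2$.*

*(b) Each regular $W$ has regular channels $W^-\ll W\ll W^+$ arbitrarily near it. Hence a regular channel can be inserted in any relation $W\gg W'$.*

*(c) If $W'\gg W$ and $0<t<1$, then $(1-t)W\oplus tW'\gg W$.*

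*(d) If $1/2<\theta<1$, then $T_{1/2}\times T_\theta^{\times k}\gg T_\theta^{\times k}$ for every $k$.*

*(e) Each regular $W$ satisfies $T_\theta\ll W\ll T_\eta\ll T_{3/4}^{\times k}$ for $\theta$ near one, small $\eta$, and then large $k$.*

**Proof.** (a) For nearby $\tilde W,\tilde W'$, correct $K$ by $\tilde W^\dagger(\tilde W'-\tilde WK)$, where $\dagger$ denotes a right inverse. The correction is small and has zero row sums. The second claim follows by multiplying the matrices.

(b) Take $WK_0$ and $WK_0^{-1}$, where $K_0$ is a positive stochastic matrix near the identity.

(c) Write $W=W'K$. Process the first branch by $K_0$, and the second by $K+\frac{1-t}{t}W'^\dagger(W-WK_0)$.

(d) The channel $T_\theta$ uses $T_{1/2}$ with probability $2(1-\theta)$, and otherwise makes a fresh draw. Run $k$ trials with this success probability. Output fresh draws before the first success, the given output of $T_{1/2}$ at that success, and the given outputs of $T_\theta$ after it. This simulates $T_\theta^{\times k}$. The processing matrix is positive because all trials may fail.

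(e) The first relation follows from $W\gg T_1$ and (a). The second holds because $T_\eta^{-1}W$ is positive for small $\eta$. For the third, estimating the input from $k$ outputs gives a channel $M_k\le T_{3/4}^{\times k}$ that tends to the identity. Then $M_k^{-1}T_\eta$ is eventually positive. □

### A.2. Inequalities Implied by Consistency

Let $Y\sim\mu$ fill column 4. For a regular $W$ and $j\in\{3,5\}$, let $u^j(W)$ be the quantity (4) when column $j$ holds outputs of $W$. Let $u(W)$ be the smallest conditional median of $u^3(W)$ given $Y^n$.

Replace the vertices $(4,5)$ by $(6,7)$ in (3) and (4). With $Y'\sim\mu$ in column 6, this defines $v^3$, $v^7$ and $v(W)$ in the same way.

From now on, $W^-$ and $W^+$ denote regular channels with $W^-\ll W\ll W^+$.

**Lemma 5.** *For regular $W$, each of $u^3(W)$, $u^5(W)$ and $u(W)$ lies between $u(W^-)$ and $u(W^+)$ in the order $\prec$. The same holds for $v$.*

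**Proof.** Let $W\gg W'$ be regular. Their outputs can be coupled in a positive Markov chain $Y-A-A'$. By Lemma 3, the chain extends to a distribution faithful to $G_1$, with $A$ in column 3. It also extends to one faithful to $G_2$, with $A$ in column 5. Both DAGs are alone in their classes, so consistency gives

$$u^3(W)\succ u^5(W'),\qquad u^5(W)\succ u^3(W').$$

By Lemma 2, either side may be replaced by its median. To compare two scores of the same column, insert a channel between $W$ and $W'$ and use its median in the other column. □

Consider a positive distribution of finite-valued $(C,Y,Y')$ with $Y\sim\mu$ and $Y'\sim\mu$. It defines four channels:

$$W_1:Y\mapsto C,\qquad W_2:Y\mapsto(C,Y'),\qquad W_3:Y'\mapsto C,\qquad W_4:Y'\mapsto(C,Y).$$

We call the distribution an *exchange* if $W_1$ and $W_3$ are regular.

**Lemma 6.** *There is a sequence $\kappa$, not depending on the examples, such that for every exchange and all choices of $W_l^\pm$,*

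$$u(W_2^-)-u(W_1^+)\prec v(W_4^+)-v(W_3^-)+\kappa, \tag{11}$$

$$u(W_2^+)-u(W_1^-)\succ v(W_4^-)-v(W_3^+)+\kappa. \tag{12}$$

*Here $u$ and $v$ are evaluated on independent columns $Y^n$ and $Y'^n$.*

**Proof.** Let $G_3$ and $G_4$ both have

$$\pi(3)=\{1,2\},\qquad\pi(5)=\{1,3,6\},\qquad\pi(7)=\{1,3,4\}.$$

Add $3\to4$ and $7\to6$ in $G_3$. Add $5\to4$ and $3\to6$ in $G_4$. Both graphs are acyclic and have no covered edge. By (1),

$$S^n(G_3)-S^n(G_4)=u^3-u^5-v^3+v^7+\kappa,$$

where $\kappa$ is a combination of values of $\ell^n$.

Put independent fair bits in columns 1 and 2. Put $C$, $Y$, $(C,Y')$, $Y'$, $(C,Y)$ in columns 3 to 7. This distribution factorizes according to both DAGs.

By Lemma 1, approximate it by a positive distribution faithful to $G_3$ with the same one-dimensional marginals. By Lemma 4(a), the channels from column 4 to columns 3 and 5, and from column 6 to columns 3 and 7, still lie between the respective $W_l^-$ and $W_l^+$. Consistency gives $S^n(G_3)\succ S^n(G_4)$, and Lemma 5 gives (11) under this distribution. Lemma 2, with a constant conditioning variable, lets us make $Y^n$ and $Y'^n$ independent.

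Approximating by a distribution faithful to $G_4$ gives (12). □

### A.3. Passing to the Limit

Take the disjoint union over $n$ of the sample spaces of the seed and of independent $Y^n,Y'^n$. Let $\mathcal U$ be any ultrafilter on it that contains every set whose $n$-th part has probability tending to one. Put

$$e:=u(T_{1/4})-u(T_{3/4})+v(T_{1/4})-v(T_{3/4})\succ0,$$

and define, for regular $W$,

$$U(W):=\lim_{\mathcal U}\frac{u(W)-u(T_{3/4})}{e},\qquad V(W):=\lim_{\mathcal U}\frac{v(W)-v(T_{3/4})}{e}.$$

These limits exist in $[-\infty,\infty]$ and are monotone with respect to $\gg$. They satisfy

$$U(T_{3/4})=V(T_{3/4})=0,\qquad U(T_{1/4})+V(T_{1/4})=1. \tag{13}$$

Each statement about $U$ in Steps 2 to 4 holds for $V$ by symmetry.

*Step 1: $\kappa/e\to0$ along $\mathcal U$.* Let $Y,Y'$ be independent, and let $C$ consist of one output of $T_\theta$ for each. All four channels of this exchange are equivalent to $T_\theta$. By (11) and (12), for small $h>0$,

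$$|\kappa|\prec u(T_{\theta-h})-u(T_{\theta+h})+v(T_{\theta-h})-v(T_{\theta+h}).$$

Take $\theta\in(1/4,3/4)$ to be a continuity point of the bounded monotone function $U(T_\theta)+V(T_\theta)$, and let $h\to0$.

*Step 2: a bound on local oscillation.* Let $T=T_\eta$, and let $W,W_0$ be regular with $W\times T\gg W$ and $W_0\ge T$. We claim that for any $W_0^\pm$ there are $W^\pm$ with

$$u(W^+)-u(W^-)\prec v(W_0^+)-v(W_0^-)+\kappa. \tag{14}$$

For a regular $\bar W$ and $0<t<1$, define an exchange as follows.

- With probability $1-t$, the variables $Y,Y'$ are independent, and $C$ holds their outputs under $\bar W$ and $W_0$.
- With probability $t$, the variable $Y'$ is the output of $T$ from $Y$, and $C$ holds only the output of $\bar W$ from $Y$.

Since $T$ is reversible with respect to $\mu$, we have, up to equivalence,

$$W_1=\bar W,\qquad W_2=(1-t)\bar W\oplus t(\bar W\times T),$$

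$$W_3=(1-t)W_0\oplus t\,T\bar W,\qquad W_4=(1-t)W_0\oplus tT.$$

Here $W_4\le W_0\ll W_0^+$. Replacing the second branch of $W_3$ by a fixed output of $W_0$ shows that $W_3\gg W_0^-$ for small $t$, uniformly in $\bar W$. Fix such a $t$.

By Lemma 4(a)–(c), we can choose $\bar W\ll W$ so near $W$ that $W_2\gg W$. Insert channels so that $\bar W\ll W^-\ll W\ll W^+\ll W_2$. Then (11) gives (14).

*Step 3: $U$ is finite.* Apply (14) with $T=W_0=T_{1/2}$, $W_0^+=T_{1/4}$ and $W_0^-=T_{3/4}$. By Lemma 4(d), we may take $W=T_\theta^{\times k}$ for any $\theta\in[3/4,1)$. We obtain $u(W^+)-u(W^-)<2e$ along $\mathcal U$. By Lemma 4(a), the set of $\theta$ at which $U(T_\theta^{\times k})$ is finite is therefore both open and closed in $[3/4,1)$.

For $k=1$ this set contains $3/4$, so it is the whole interval. For general $k$ and $\theta$ near one, we have $T_{\theta'}\ll T_\theta^{\times k}\ll T_{3/4}$ for some $\theta'<1$. So the set is again the whole interval. Lemma 4(e) now shows that $U$ is finite on all regular channels.

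*Step 4: $U$ has no jumps.* Given a regular $W$, choose $T=T_\eta\gg W$. Let $W_0=T_\theta$, where $\theta<\eta$ is a continuity point of $V(T_\theta)$. By (14),

$$\sup_{W^-}U(W^-)=U(W)=\inf_{W^+}U(W^+).$$

Thus $U$ is monotone with respect to $\ge$, and constant on equivalent channels. The inequalities (11) and (12) now give, for every exchange,

$$U(W_2)-U(W_1)=V(W_4)-V(W_3). \tag{15}$$

### A.4. Solving the Functional Equation

Up to equivalence, a channel is determined by the distribution $\rho$ of the posterior of its input. This is a finitely supported measure on the open simplex with mean $\mu$. The channel is regular exactly when the support of $\rho$ spans $\mathbb R^{\mathcal Y}$.

A *spread* of $p$ is a finitely supported probability measure $\sigma$ on the open simplex with mean $p$. If $\rho$ has mass at least $\lambda$ at $p$, we may *split* this mass, passing to $\rho+\lambda(\sigma-\delta_p)$. Splitting preserves regularity, and it does not decrease $U$ or $V$.

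Let $\gamma$ be a positive table on $\mathcal Y\times\mathcal Y$ with marginals $p$ and $q$. The conditional distributions of the first coordinate given the second form a spread $\sigma$ of $p$. Those of the second given the first form a spread $\sigma^*$ of $q$. If regular $\rho$ and $\rho'$ have mass at least $\lambda$ at $p$ and $q$, respectively, then

$$U(\rho+\lambda(\sigma-\delta_p))-U(\rho)=V(\rho'+\lambda(\sigma^*-\delta_q))-V(\rho'). \tag{16}$$

To see this, apply (15) to the following exchange. With probability $\lambda$, $C$ is a special symbol and $(Y,Y')\sim\gamma$. Otherwise $C$ is a pair of posteriors drawn independently from the normalized remainders of $\rho$ and $\rho'$, and $Y,Y'$ are drawn independently from these posteriors.

Partition $\mathcal Y$ into two nonempty sets, with uniform distributions $\nu_0$ and $\nu_1$. Put $\nu_x=(1-x)\nu_0+x\nu_1$. Every two-point spread $(1-x)\delta_{p_0}+x\delta_{p_1}$ arises as $\sigma$ from the positive table

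$$\gamma=(1-x)\,p_0\otimes\nu_0+x\,p_1\otimes\nu_1. \tag{17}$$

For $\lambda<\min\mu$, suitable $\rho$ and $\rho'$ always exist. By (16), the increment of $U$ under a two-point split then does not depend on $\rho$. It is nonnegative and additive in $\lambda$, and hence linear in $\lambda$. Larger masses can be split in pieces, and any spread is a succession of two-point spreads.

Therefore every split raises $U$ by $\lambda\Delta_U(\sigma)$, where $\Delta_U(\sigma)\ge0$ depends only on $\sigma$. Define $\Delta_V$ likewise. Equation (16) becomes

$$\Delta_U(\sigma)=\Delta_V(\sigma^*). \tag{18}$$

For $x\in[1/4,3/4]$, let $h(x)$ be the value of $\Delta_V$ at the spread of $\nu_x$ onto $\nu_{1/4}$ and $\nu_{3/4}$. Splitting in two stages shows that a spread of $\nu_x$ onto random points $\nu_\xi$ of this segment has $\Delta_V=h(x)-E[h(\xi)]$. So $h$ is concave. Fix an interior point $x$ at which $h$ has a second-order Taylor expansion, and put $c:=-h''(x)\,x(1-x)$.

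Let $p_s=p_0+sa$, $0\le s\le1$, be any segment in the open simplex. Let $g(s)$ be the value of $\Delta_U$ at the spread of $p_s$ onto the endpoints. As before, $g$ is concave, and so it is continuous on $(0,1)$.

Spread $p_s$ onto $p_{s+t(1-x)}$ and $p_{s-tx}$, with probabilities $x$ and $1-x$. By (17), the corresponding $\sigma^*$ puts probability $p_s(y)$ on $\nu_\xi$, where $\xi=x+tx(1-x)a(y)/p_s(y)$. Hence (18) gives

$$g(s)-x\,g(s+t(1-x))-(1-x)\,g(s-tx)=\frac c2\,t^2x(1-x)\sum_y\frac{a(y)^2}{p_s(y)}+o(t^2).$$

The function $cH(p_s)$, where $H$ is the Shannon entropy, satisfies the same relation. Put $\phi(s)=g(s)-cH(p_s)$. For any $\epsilon>0$, neither $\phi(s)+\epsilon s^2$ nor $-\phi(s)+\epsilon s^2$ has a local maximum, even after an affine function is added. Both are therefore convex, and letting $\epsilon\to0$ shows that $\phi$ is affine.

Every two-point spread lies in the interior of such a segment. It follows that, for all spreads,

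$$\Delta_U(\sigma)=c\Big\{H(p)-\int H\,d\sigma\Big\}.$$

By (18) and the symmetry of mutual information, $\Delta_V$ is given by the same formula. Thus splitting changes neither $U-cI$ nor $V-cI$. Any two regular channels $W,W'$ both lead by splits to $W\times W'$. Hence

$$U(W)=V(W)=c\,\{I(W)-I(T_{3/4})\}, \tag{19}$$

and $c>0$ by (13).

Finally, define the following functions of $Y^n$:

$$b_n:=\frac{u(T_{1/4})-u(T_{3/4})}{I(T_{1/4})-I(T_{3/4})},\qquad a_n':=u(T_{3/4})-b_nI(T_{3/4}).$$

We reset $b_n$ to one on the event, of vanishing probability, where it is not positive. By (19), $(u(W)-a_n')/b_n\to I(W)$ along every ultrafilter of the kind considered.

The convergence therefore holds in probability. Otherwise, the sets on which the deviation exceeds some fixed amount would have probabilities with a positive upper limit, and their union would belong to one of these ultrafilters.

By Lemma 5, Lemma 4(b) and the continuity of $I$, the same limit holds for $u^3(W)$. Taking $a_n:=a_n'-\ell^n(G_1)$ gives (2). □
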